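# Limits of Fairness-Aware Learning with $f$-Divergences: Exact Rates and a Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fairness-aware learning* seeks an accurate classifier whose predictions depend little on a sensitive feature. Fukuchi and Sakuma measure this dependency by an $f$-divergence and bound it by an empirical quantity plus $O(n^{-1/2})$, with no cost for the number of sensitive groups or for the function class used in the estimate. Their bound is proved for a fixed classifier, and they conclude that the learned classifier enjoys the same rate for every $f$-divergence. In this paper, we determine the worst-case error of their bound over a hypothesis class of given Rademacher complexity, up to constant factors, for every divergence. For classes of complexity of order $n^{-1/2}$, the rate $n^{-1/2}$ holds if and only if the derivative of the generator is $\frac12$-Hölder. For the total variational distance, the exact rate is $n^{-1/3}$. Below the threshold, enlarging the function class can improve the exponent. We find the improved rate and prove, under a mild endpoint condition, that no algorithm selecting a classifier from the hypothesis class can beat it.

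## 1 Introduction

A classifier used for hiring or lending is checked for fairness on past applicants and then applied to new ones. The check is useful only if low *empirical dependency* on the sensitive feature, called the *viewpoint*, implies low *generalization dependency*. When the viewpoint combines several attributes, the number of groups can be large, and a guarantee that does not deteriorate with this number is desirable.

Fukuchi and Sakuma [6] gave a guarantee of this kind. They estimate an $f$-divergence by fitting a probability ratio under the maximum mean discrepancy (MMD) over a function class $\mathcal G$. For a fixed classifier, the true divergence exceeds the estimate plus the empirical MMD by at most $O(n^{-1/2})$, however large $\mathcal G$ is. They constrain empirical risk minimization by this sum and state that the output has excess dependency $O(n^{-1/2})$, the choice of divergence affecting only the constant.

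The last step needs a bound that is uniform over the hypothesis class. Some restriction on the class is necessary, since a rich class can memorize the sample. It is natural to expect that Rademacher complexity $O(n^{-1/2})$, which gives this rate for the risk, also gives it for the dependency. We show that the answer depends on the divergence.

**Our contributions.**

First, we find the exact order of the uniform error under the assumptions of [6], for every convex generator $\phi$ (Theorem 1). The error is of the order of the Rademacher complexity precisely when $\phi'$ is $\frac12$-Hölder (Corollary 1). This proves the rate stated in [6] for the KL-divergence, the Hellinger distance and the $\chi^2$-divergence, and disproves it for the total variational distance.

Second, we determine how far the method can be improved. Adding smoothed functions to $\mathcal G$ gives a second rate, which is polynomially better for some divergences (Theorem 2). A matching lower bound holds for every $\mathcal G$ and every learner with outputs in the hypothesis class (Theorem 3). The rate $n^{-1/2}$ fails even when the distribution and the class are fixed as $n$ grows (Theorem 4).

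## 2 Related Works

Generalization bounds for fairness usually treat each group separately. Woodworth et al. [15] consider two groups. Agarwal et al. [1] assume a bound on the Rademacher complexity and control each constraint through the sample size of its group. The recent information-theoretic and PAC-Bayesian bounds [8, 2, 16] are stated for a binary viewpoint. Lower bounds are known for auditing a fixed classifier on many groups [9] and for nonparametric fair classification with two groups [17]. These results do not give the error as a function of the complexity alone when the number of groups is unrestricted.

The variational estimator behind [6] is due to Nguyen et al. [10]. Its neural and kernel versions have been analyzed for a fixed pair of distributions [12, 11], with two-sided bounds that depend on the function class. Our question is one-sided and uniform over classifiers. We are not aware of an earlier result showing the threshold or either of the two rates.

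Several tools are borrowed. The fixed-classifier argument through a supporting line and a U-statistic is from [6]. Carmon et al. [4] combine one-sided convexity with a net in stochastic convex optimization. We avoid logarithmic factors by using the theorem of Bednorz and Latała [3], which Chu and Raginsky [5] applied to composite function classes. The lower bound for learners uses Assouad's method [14].

## 3 Problem Formulation

Let $X=(V,W)\sim P$ be the input, where $V$ is the viewpoint, and let $\mathcal Y$ be a finite set of labels. The learner receives $n\ge3$ iid labeled samples and a class $\mathcal F$ of classifiers $f:\mathcal X\to\mathcal Y$, taken countable to avoid questions of measurability. We write $P_n$ for the empirical measure. With independent uniform signs $\varepsilon_i$, define

$$\mathfrak R_n(\mathcal F)=\sum_{y\in\mathcal Y}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_i\mathbf 1[f(X_i)=y].$$

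For the labels $\pm1$, this is the usual Rademacher complexity.

### 3.1 Dependency Measures

Let $\phi:(0,\infty)\to\mathbb R$ be convex, extended to $0$ by its limit. Let $\phi'$ be a fixed selection of its subgradients, normalized by $\phi(1)=\phi'(1)=0$. Put $\pi_f(y)=P(f(X)=y)$ and $q_f(y|v)=P(f(X)=y\mid V=v)$. With $0/0=1$, the probability ratio and the dependency are

$$r_f(v,y)=\frac{\pi_f(y)}{q_f(y|v)},\qquad D(f)=\mathbb E\,\phi\big(r_f(V,f(X))\big).$$

As in [6], ratios are bounded. Fix $I=[c_\ell,c_u]$ with $0<c_\ell<1<c_u$, and assume that $\phi$ is not identically zero on $I$. We call $(P,\mathcal F)$ a **$\rho$-instance** if $\mathfrak R_n(\mathcal F)\le\rho$ and every $r_f$ takes values in $I$.

Fix also a compact interval $J$ in the interior of $I$ on which $\phi'$ is not constant. The positive constants $c,C,K$ depend only on $\phi$, $\phi'$, $I$ and $J$; the first two may change from line to line.

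### 3.2 The Empirical Constraint

For a ratio estimate $r\ge0$ and a function $g$ of $(v,y)$, let

$$L_{f,r}(g)=\frac1{n(n-1)}\sum_{i\ne j}g(V_i,f(X_j))-\frac1n\sum_i(rg)(V_i,f(X_i)).$$

The empirical MMD is $\sup_{g\in\mathcal G}L_{f,r}(g)$. Absorbing its multiplier into $\mathcal G$, the quantity constrained in [6] is

$$T_n(f)=\inf_{r\ge0}\Big\{\frac1n\sum_i\phi\big(r(V_i,f(X_i))\big)+\sup_{g\in\mathcal G}L_{f,r}(g)\Big\}.$$

The algorithm minimizes the empirical risk subject to $T_n(f)\le\eta$. Its output satisfies $D(\hat f)\le\eta+\Delta_n$, where

$$\Delta_n=\sup_{f\in\mathcal F}\big(D(f)-T_n(f)\big)_+ .$$

The only assumption on $\mathcal G$ in [6] is that it contains the *witness* $\phi'\circ r_f$.

## 4 Analysis of the Uniform Estimation Error

Let $\omega_I(t)=\sup\{|\phi'(u)-\phi'(u')|:u,u'\in I,\ |u-u'|\le t\}$. Our two rates are

$$\Psi(\rho)=\sup_{t>0}\min\Big\{t,\ \frac{\rho\,\omega_I(t)}{\sqrt t}\Big\},\qquad 
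\Phi_I(\rho)=\sup_{t>0}\min\Big\{t\,\omega_I(t),\ \frac{\rho\,\omega_I(t)}{\sqrt t}\Big\}.$$

Define $\omega_J$ and $\Phi_J$ likewise. All these rates are at least $c\rho$ for $\rho\le1$. Monotonicity of the modulus gives

$$\Phi_I(\rho)=\rho\sup_{t\ge\rho^{2/3}}\omega_I(t)/\sqrt t, \tag{1}$$

and the same holds for $J$. All theorems are proved in Appendix B.

### 4.1 The Exact Rate

**Theorem 1.**

*(a) Let $n^{-1/2}\le\rho\le1$. For every $\rho$-instance and every $\mathcal G$ containing the witnesses of all $f\in\mathcal F$, we have $\mathbb E\Delta_n\le C\Psi(\rho)$. With probability at least $1-\delta$,*

$$\Delta_n\le C\Psi(\rho)+C\sqrt{\log(1/\delta)/n}.$$

*(b) Let $K/\sqrt n\le\rho\le1/\log n$. There are a $\rho$-instance with two labels and a class $\mathcal G=-\mathcal G$ containing all witnesses such that $\mathbb E\Delta_n\ge c\Psi(\rho)$.*

As $\rho\downarrow0$, the ratio $\Psi(\rho)/\rho$ increases to $\sup_t\omega_I(t)/\sqrt t$. This gives the threshold.

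**Corollary 1.** *For $\rho=K/\sqrt n$, the worst-case value of $\mathbb E\Delta_n$ under the assumptions of Theorem 1(a) is $O(n^{-1/2})$ if and only if $\phi'$ is $\frac12$-Hölder on $I$.*

The usual contraction inequality would require a Lipschitz $\phi'$. Half of this smoothness suffices because predictions are discrete. If the label indicators of two classifiers are at $L_2$ distance $s$, their ratios are at $L_1$ distance $O(s^2)$. A $\frac12$-Hölder function then places their witnesses at $L_2$ distance $O(s)$.

### 4.2 Improvement by a Larger Function Class

Define the smoothed derivative

$$\Lambda_\tau(u)=\frac1\tau\int_0^\tau\phi'\big(\min\{u+y,c_u\}\big)\,dy .$$

**Theorem 2.** *Let $n^{-1/2}\le\rho\le1$ and $\tau=\rho^{2/3}$. For every $\rho$-instance and every $\mathcal G$ containing $\Lambda_\tau\circ r_f$ for all $f\in\mathcal F$, the bounds of Theorem 1(a) hold with $\Phi_I$ in place of $\Psi$.*

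The assumption holds, for example, if $\mathcal G$ contains all measurable functions with values in $[\phi'(c_\ell),\phi'(c_u)]$. The table evaluates both rates at $\rho=K/\sqrt n$.

| Generator | Rate $\Psi$ | Rate $\Phi_I$ |
|---|---|---|
| KL, Hellinger, $\chi^2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\lvert u-1\rvert^a$, $a\ge3/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\lvert u-1\rvert^a$, $1<a<3/2$ | $n^{-1/(5-2a)}$ | $n^{-a/3}$ |
| $\lvert u-1\rvert$ (total variation) | $n^{-1/3}$ | $n^{-1/3}$ |

## 5 Lower Bounds for Fairness-Aware Learning

### 5.1 Arbitrary Learners

A large uniform error leaves open whether a careful learner could avoid the misleading classifiers. The next theorem excludes this, even when a fair classifier passes the empirical constraint.

**Theorem 3.** *Let $K/\sqrt n\le\rho\le1/\log n$. There are a finite class $\mathcal F$ of group-wise threshold classifiers, a level $\eta$, and a finite family $\mathcal P$ of distributions such that, for every $P\in\mathcal P$:*

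1. *$(P,\mathcal F)$ is a $\rho$-instance.*
2. *Some $f_P\in\mathcal F$ has $D(f_P)\le\eta$ and, with probability at least $0.95$, satisfies $T_n(f_P)\le\eta$ for every $\mathcal G$.*
3. *With probability at least $1/4$, $\Delta_n\ge c\Phi_J(\rho)$ for every $\mathcal G$.*

*Moreover, for every possibly randomized learner $\hat f$ with values in $\mathcal F$, some $P\in\mathcal P$ satisfies*

$$\Pr\big(D(\hat f)\ge\eta+c\Phi_J(\rho)\big)\ge1/3 .$$

Suppose that $\phi'$ is Lipschitz near the two endpoints of $I$, as it is for every generator in the table. Subadditivity gives $\omega_J(t)\ge ct$ for $t\le1$. For a sufficiently large $J$ we thus have $\omega_I(t)\le\omega_J(t)+Ct\le C\omega_J(t)$ for $t\le1$, and so $\Phi_J\asymp\Phi_I$.

Under properties 1 and 2, the algorithm of [6] with the class of Theorem 2 achieves $D(\hat f)\le\eta+C\Phi_I(\rho)$ with probability $0.9$. Its rate is therefore optimal among learners with values in $\mathcal F$. Some restriction on the output is needed here, because a constant classifier has zero dependency.

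The construction has $2k$ groups and lets each threshold move by about $t$. Its complexity is of order $\sqrt{tk/n}$, while each group's acceptance rate is uncertain by about $\sqrt{k/n}$. Wrong choices cost about $\omega_J(t)\sqrt{k/n}$ in dependency, as long as $\sqrt{k/n}\lesssim t$. For total variation, the extremal choice is $k\asymp n^{1/3}$ and $t\asymp n^{-1/3}$.

### 5.2 A Fixed Distribution

The instances above depend on $n$. Allowing the constant in $O(n^{-1/2})$ to depend on the instance does not restore the rate.

**Theorem 4.** *Suppose that $\phi'$ is not $\frac12$-Hölder on $J$, and let $a_n\downarrow0$. There is one pair $(P,\mathcal F)$ that is an $n^{-1/2}$-instance for every $n$ and has the following property. For infinitely many $n$, with probability at least $1/4$,*

$$\Delta_n\ge a_n\Phi_J(n^{-1/2})\quad\text{for every }\mathcal G .$$

*For $a_n$ decreasing slowly enough, $\sqrt n\,\Delta_n$ is therefore unbounded in probability.*

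## 6 Conclusions

We studied how far the fixed-classifier bound of Fukuchi and Sakuma extends to a learned classifier. (1) Under their assumptions, the worst-case uniform error has order $\Psi(\rho)$, and the root-$n$ rate survives exactly when $\phi'$ is $\frac12$-Hölder. (2) A larger function class gives the rate $\Phi_I(\rho)$, which is optimal among learners with outputs in the hypothesis class when $\phi'$ is Lipschitz near the endpoints of $I$. Their theorem for a fixed classifier is unaffected. After learning, however, the choice of divergence changes the exponent of the guarantee.

## A Results on Suprema of Stochastic Processes

Here $L$ denotes an absolute constant. For a metric space $(S,d)$, define

$$\gamma_2(S,d)=\inf\sup_{s\in S}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(s).$$

The infimum is over nested partitions with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(s)$ is the cell containing $s$.

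**Fact 1** ([3, Theorem 1.1], combined with the majorizing measure theorem [13]). Let $S\subset\mathbb R^N$ be finite and $b=\mathbb E\max_{s\in S}\sum_i\varepsilon_is_i$. Then $S\subset S_1+S_2$, where $\sup_{s\in S_1}\|s\|_1\le Lb$ and $\gamma_2(S_2,\|\cdot\|_2)\le Lb$.

**Fact 2** (immediate from the definition). If distinct points of a finite set $S$ are at distance at least $a$, then $a\sqrt{\log|S|}\le L\gamma_2(S,d)$.

**Fact 3** (Bernstein's inequality with generic chaining [13, Theorem 2.2.23]). For a finite class $\mathcal H$ of functions bounded by $B$,

$$\mathbb E\max_{h\in\mathcal H}|(P_n-P)h|\le L\Big(\frac{\gamma_2(\mathcal H,L_2(P))+B}{\sqrt n}+\frac{B\log|\mathcal H|}{n}\Big).$$

If $Ph^2\le a^2$ for all $h\in\mathcal H$, then $\gamma_2(\mathcal H,L_2(P))\le La\sqrt{\log|\mathcal H|}$.

## B Proofs

### B.1 Proofs of Theorem 1(a) and Theorem 2

We first prove three lemmas for a $\rho$-instance with $\rho\ge n^{-1/2}$. Put $d(f,f')=P(f\ne f')$, let $d_n$ be its empirical version, and set $\Xi=\sup_{f,f'}|d_n-d|$. We have

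$$\mathbf 1[f\ne f']=\tfrac12\sum_y\big|\mathbf 1[f=y]-\mathbf 1[f'=y]\big|.$$

Symmetrization and contraction, applied for each $y$, give $\mathbb E\Xi\le4\rho$.

**Lemma 1.** *There is an absolute constant $L_0\ge1$ such that every $\mathcal N\subset\mathcal F$ that is $L_0\rho$-separated in $d$ satisfies*

$$\gamma_2(\mathcal N,\sqrt d)\le C\sqrt n\rho,\qquad \log|\mathcal N|\le Cn\rho.$$

*Proof.* It suffices to treat finite $\mathcal N$. Let $s_f=(\mathbf 1[f(X_i)=y])_{i,y}$, and let $b$ be the quantity in Fact 1 for these vectors. Then $b\ge0$ and $\mathbb Eb\le n\rho$. By Markov's inequality, we can fix a sample with $b\le3n\rho$ and $\Xi\le12\rho$.

Write $s_f=s_f^1+s_f^2$ as in Fact 1. The vector $s_f-s_{f'}$ has $2nd_n(f,f')$ coordinates of modulus one. At most $12Ln\rho$ coordinates of $s_f^1-s_{f'}^1$ exceed $\frac12$ in modulus. With $L_0=24+12L$, distinct $f,f'\in\mathcal N$ therefore satisfy

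$$\|s_f^2-s_{f'}^2\|_2^2\ge\tfrac n4\big(2d(f,f')-24\rho-12L\rho\big)\ge\tfrac n4\,d(f,f').$$

Hence $\gamma_2(\mathcal N,\sqrt d)\le 2n^{-1/2}\cdot3Ln\rho$. Fact 2 bounds the cardinality. ∎

**Lemma 2.** *Let $X'$ be an independent copy of $X$. Each of*

$$\mathbb E|r_f-r_{f'}|(V,f(X)),\qquad\mathbb E|r_f-r_{f'}|(V,f(X')),\qquad|D(f)-D(f')|$$

*is at most $Cd(f,f')$.*

*Proof.* Use the identity

$$q_f(r_f-r_{f'})=(\pi_f-\pi_{f'})+r_{f'}(q_{f'}-q_f).$$

Taking absolute values, summing over $y$ and integrating over $v$ bounds the first quantity by $2(1+c_u)d(f,f')$. The law of $(V,f(X'))$ has density $r_f\le c_u$ with respect to that of $(V,f(X))$, which bounds the second. The third follows from the first, since $\phi$ is bounded and Lipschitz on $I$. ∎

Let $\Gamma=[\phi'(c_\ell),\phi'(c_u)]$ and $\phi^*(g)=\sup_{u\ge0}(ug-\phi(u))$. For $g\in\Gamma$ the supremum is attained in $I$. Thus $\phi^*$ is bounded and $c_u$-Lipschitz on $\Gamma$.

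**Lemma 3.** *Let $\gamma\ge\rho$. Suppose that a measurable $\Lambda:I\to\Gamma$ satisfies, for all $u,u'\in I$,*

$$|\Lambda(u)-\Lambda(u')|^2\le H^2(|u-u'|+\gamma),\qquad \phi(u)+\phi^*(\Lambda(u))-u\Lambda(u)\le e_0 .$$

*If $g_f=\Lambda\circ r_f\in\mathcal G$ for every $f$, then $\mathbb E\Delta_n\le e_0+C(\gamma+H\rho)$. With probability at least $1-\delta$, $\Delta_n$ is at most this bound plus $C\sqrt{\log(1/\delta)/n}$.*

*Proof.* Take a maximal $L_0\gamma$-separated set $\mathcal N$, which is finite by Lemma 1. Define

$$h_f(x,x')=g_f(v,f(x'))-\phi^*\big(g_f(v,f(x))\big),$$

and let $U_nh_f$ be its average over ordered pairs of distinct samples. Then

$$\mathbb Eh_f=\mathbb E\big[r_fg_f-\phi^*(g_f)\big](V,f(X))\ge D(f)-e_0.$$

For $f\in\mathcal F$, choose $\bar f\in\mathcal N$ with $d(f,\bar f)\le L_0\gamma$. Using $g_{\bar f}$ in the MMD and applying Fenchel's inequality gives $T_n(f)\ge U_nh_{\bar f}-Cd_n(f,\bar f)$. By Lemma 2,

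$$\Delta_n\le e_0+C(\gamma+\Xi)+\max_{f\in\mathcal N}|U_nh_f-\mathbb Eh_f|. \tag{2}$$

Let $f,f'\in\mathcal N$ be distinct. When they agree at both $X$ and $X'$, we have

$$|h_f-h_{f'}|\le|g_f-g_{f'}|(V,f(X'))+c_u|g_f-g_{f'}|(V,f(X)).$$

The complementary event has probability at most $2d(f,f')$. Lemma 2 and $\gamma\le d(f,f')$ thus give

$$\mathbb E(h_f-h_{f'})^2\le C(1+H^2)\,d(f,f').$$

By Hoeffding's representation [7], $U_n$ is an average of empirical means over $\lfloor n/2\rfloor$ independent pairs. Jensen's inequality, Fact 3 and Lemma 1 bound the expected maximum in (2) by $C(1+H)\rho$. Finally, changing one sample changes the right side of (2) by at most $C/n$, so the bounded differences inequality applies. ∎

*Proof of Theorem 1(a).* Take $\Lambda=\phi'$, $e_0=0$, $\gamma=2\Psi(\rho)+\rho$ and $H=\Psi(\rho)/\rho$. The definition of $\Psi$ gives $\omega_I(t)\le H\sqrt t$ for $t\ge\gamma$. Using this at $t=|u-u'|+\gamma$ verifies the assumption of Lemma 3. ∎

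*Proof of Theorem 2.* Take $\Lambda=\Lambda_\tau$, $\gamma=\rho$ and $H=\Phi_I(\rho)/\rho$. By (1), $\omega_I(t)\le H\sqrt t$ for $t\ge\tau$. The function $\Lambda_\tau$ has modulus at most $\omega_I$ and Lipschitz constant at most $\omega_I(\tau)/\tau\le H/\sqrt\tau$. Hence it is $\frac12$-Hölder with constant $H$.

Moreover, $\Lambda_\tau(u)$ is a subgradient of $\phi$ at some $\bar u\in[u,u+\tau]\cap I$. Therefore

$$\phi(u)+\phi^*(\Lambda_\tau(u))-u\Lambda_\tau(u)\le(\Lambda_\tau(u)-\phi'(u))(\bar u-u)\le\tau\omega_I(\tau)\le H\rho .$$

Apply Lemma 3 with $e_0=H\rho$. ∎

### B.2 Preliminaries for the Lower Bounds

From now on, $\mathcal Y=\{0,1\}$, the viewpoint is discrete, and the targets are independent fair coins.

**Acceptance rates.** Fix $0<p\le c_\ell^2/4$ so small that $(1-p)/(1-q)\in I$ for all $q\in Q=[p/c_u,p/c_\ell]$. Note that $Q\subset(0,\frac14]$. Suppose that $Pf=p$ and that all acceptance rates $q_v=q_f(1|v)$ lie in $Q$. Then $r_f$ takes values in $I$, and

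$$D(f)=\mathbb E\psi(q_V),\qquad\psi(q)=q\,\phi\Big(\frac pq\Big)+(1-q)\,\phi\Big(\frac{1-p}{1-q}\Big).$$

Put $\lambda(u)=u\phi'(u)-\phi(u)$. The convex function $\psi$ has the subgradient

$$\psi'(q)=\lambda\Big(\frac{1-p}{1-q}\Big)-\lambda\Big(\frac pq\Big).$$

Extend $\psi$ affinely outside $Q$, so that $\psi'$ is bounded and nondecreasing on $\mathbb R$. For $u<u'$ in $I$, convexity gives $\lambda(u')-\lambda(u)\ge u(\phi'(u')-\phi'(u))$. Consequently,

$$\frac pu-\frac p{u'}\le u'-u,\qquad\psi'\Big(\frac pu\Big)-\psi'\Big(\frac p{u'}\Big)\ge c_\ell\big(\phi'(u')-\phi'(u)\big). \tag{3}$$

Let $Q_J=\{p/u:u\in J\}$. Fix $\beta\in(0,\frac14]$ such that the closed $2\beta$-neighborhood of $Q_J\cup\{p\}$ lies in $Q$. Let $Q^-$ be its closed $\beta$-neighborhood.

**Complexity.** Our classes have the form $f_s=\bar f+\frac12\sum_{j\le k}s_je_j$ with $s\in\{\pm1\}^k$, where $|e_j|$ indicates the set controlled by $s_j$. If each such set has probability at most $d_0/k$, then for every $n$,

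$$\mathfrak R_n(\{f_s\})=\frac1n\sum_j\mathbb E\Big|\sum_i\varepsilon_ie_j(X_i)\Big|\le\sqrt{d_0k/n}. \tag{4}$$

**A bound valid for every $\mathcal G$.** Let $N_v$ be the group counts, and let hats denote empirical frequencies. If $f$ predicts both labels in every observed group, put

$$\hat r(v,y)=\frac{n\hat\pi_f(y)/\hat q_f(y|v)-1}{n-1},\qquad\hat D_n(f)=\frac1n\sum_i\phi\big(\hat r(V_i,f(X_i))\big).$$

Otherwise put $\hat D_n(f)=\infty$. Counting pairs shows that $L_{f,\hat r}(g)=0$ for all $g$. Thus $T_n\le\hat D_n$ for every $\mathcal G$.

Let $B(q',q)=\psi(q')-\psi(q)-\psi'(q)(q'-q)\ge0$. Suppose that $Pf=p$, all $q_v\in Q$, and $n\ge C$. On the event that all observed $\hat q_v$ lie in $Q$,

$$\hat D_n(f)\le D(f)+\zeta+\frac1n\sum_vN_vB(\hat q_v,q_v),\qquad\text{where }\mathbb E|\zeta|\le C/\sqrt n. \tag{5}$$

Indeed, $\phi$ is locally Lipschitz, so $\hat D_n(f)$ is within $C(|P_nf-p|+1/n)$ of $\frac1n\sum_vN_v\psi(\hat q_v)$. Subtracting the terms $B$ from this sum leaves the empirical mean of $\psi(q_V)+\psi'(q_V)(f(X)-q_V)$. This variable is bounded and has expectation $D(f)$.

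### B.3 Proofs of Theorem 3 and Theorem 4

We construct a *block* of groups with total probability $\nu\in(0,1]$. Let $t_0$ be a small constant and $C_0$ a large one. Let $n$ exceed a large constant, and let $n^{-1/2}\le\rho\le1/\log n$.

By (1), we can choose $t\in[\rho^{2/3},t_0]$ with $\rho\,\omega_J(t)/\sqrt t\ge c\Phi_J(\rho)$. Omitting the values $t>t_0$ loses only a constant factor. Set

$$k=\Big\lfloor\frac{n\nu\beta\rho^2}{2C_0t}\Big\rfloor,\qquad m=\frac{n\nu\beta}{2k},$$

and assume that $k\ge1$. Then

$$C_0t/\rho^2\le m\le2C_0t/\rho^2,\qquad mt^2\ge C_0,\qquad m\ge C_0\log n. \tag{6}$$

The next lemma finds two acceptance rates at which the slopes of $\psi$ differ substantially while the estimation bias is small.

**Lemma 4.** *There are $z$ and $\xi\in[t,2t]$ with the following properties, where $\Omega=\psi'(z+t)-\psi'(z-t)$.*

1. *$[z-4t,z+4t]\subset Q^-$ and $\Omega\ge c_\ell\omega_J(t)/2$.*
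2. *If $q\in\{z-\xi,z+\xi\}$, $m/2\le N\le2m$ and $N\hat q\sim\mathrm{Bin}(N,q)$, then $N\,\mathbb EB(\hat q,q)\le C\Omega/t$. The constant does not depend on $C_0$.*

*Proof.* Put $\Omega(z')=\psi'(z'+t)-\psi'(z'-t)$. Choose $z$ attaining at least half the supremum over $\mathbb R$ of

$$\Omega(z')\big/\big(1+\operatorname{dist}(z',Q_J)/t\big)^2 .$$

By (3), this supremum is at least $c_\ell\omega_J(t)\ge ct$. Since $\psi'$ is bounded, $\operatorname{dist}(z,Q_J)\le C\sqrt t$. This proves the first claim for small $t_0$. The choice of $z$ also gives

$$\Omega(z')\le2\Omega\,(1+|z'-z|/t)^2\quad\text{for all }z'. \tag{7}$$

We have $B(\hat q,q)\le\int_0^{|\hat q-q|}[\psi'(q+y)-\psi'(q-y)]\,dy$. By Hoeffding's inequality,

$$N\,\mathbb EB(\hat q,q)\le b(q):=\int_0^\infty4me^{-my^2}[\psi'(q+y)-\psi'(q-y)]\,dy .$$

For $a\in\{z-2t,z+t\}$, inequality (7) yields

$$\int_a^{a+t}[\psi'(q+y)-\psi'(q-y)]\,dq=\int_{-y}^y[\psi'(a+t+y')-\psi'(a+y')]\,dy'\le4y\,\Omega\,(3+y/t)^2 .$$

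Since $mt^2\ge1$, it follows that $\int_a^{a+t}b(q)\,dq\le C\Omega$. Hence some $\xi\in[t,2t]$ satisfies $b(z-\xi)+b(z+\xi)\le C\Omega/t$. ∎

**The block.** There are $2k$ active groups $(j,e)$, with $j\le k$ and $e=\pm1$, each of probability $m/n$. One balancing group has probability $\nu(1-\beta)$. Put $\alpha=p/(2c_u)$ and $\sigma=\sqrt{\alpha/m}/40$. For large $C_0$, we have $\sigma\le\min\{t,\alpha/2\}$.

Given $V=v$, the feature $W$ has mass $\alpha_v$ at $0$, density one on $(0,\frac12)$, and mass $\frac12-\alpha_v$ at $1$. Classifiers have the form $\mathbf 1[w\le b_v]$ with $0<b_v<\frac12$, so that $q_v=\alpha_v+b_v$. For $\theta,s\in\{\pm1\}^k$, define $P_\theta$ and $f_s$ by

$$\alpha_{(j,e)}=\alpha-e\theta_j\sigma,\qquad b_{(j,e)}=z-\alpha+es_j(\xi+\sigma).$$

In the balancing group, take $\alpha_v=\alpha$ and the threshold giving $q_v=(p-\beta z)/(1-\beta)\in Q^-$.

The two rates of pair $j$ are $z\pm\xi$ if $s_j=\theta_j$, and $z\pm(\xi+2\sigma)$ otherwise. All rates lie in $Q^-$, and their mean over the block is $p$. By (4) with $d_0=6t\nu\beta$,

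$$\mathfrak R_{n'}(\{f_s\})\le\nu\rho\sqrt{n/n'}\quad\text{for every sample size }n'. \tag{8}$$

Outside the block, fix any distribution and classifier with rates in $Q^-$ and mean rate $p$. Assume that the non-active groups, including the balancing group, consist of $k_0$ groups of probability at least $C_0\log n/n$ and a remainder of total probability at most $n^{-2}$.

**Lemma 5.** *There are constants $c,C$ and a level $\eta$ such that the following hold, with $E=c\nu\Phi_J(\rho)-C\sqrt{k_0/n}$.*

1. *Under each $P_\theta$, we have $D(f_\theta)\le\eta$ and $\Pr(\hat D_n(f_\theta)\le\eta)\ge0.95$.*
2. *For every estimator $\hat s$, some $\theta$ has $\Pr(D(f_{\hat s})\ge\eta+E)\ge1/3$.*
3. *Under each $P_\theta$, we have $\max_s(D(f_s)-\hat D_n(f_s))\ge E$ with probability at least $1/4$.*

*Proof.* The value $D_0$ of $D(f_\theta)$ under $P_\theta$ does not depend on $\theta$. By (6) and the Chernoff and Hoeffding inequalities, the following events hold together with probability $1-O(1/n)$:

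- No sample falls in the remainder.
- Every other group count is within a factor two of its mean.
- All empirical rates of $f_\theta$ lie in $Q$.

Condition on viewpoints satisfying the first two events. By Lemma 4, the active groups contribute at most $Ck\Omega/(nt)$ to the expectation of the last term of (5). The other groups contribute at most $C\sum_v\sqrt{N_v}/n\le C\sqrt{k_0/n}$, because $B(q',q)\le C|q'-q|$. Markov's inequality proves claim 1 with

$$\eta=D_0+\frac{C\nu\Omega}{mt}+C\sqrt{k_0/n}. \tag{9}$$

Next, convexity and $\xi\ge t$ give

$$\psi(z+\xi+2\sigma)+\psi(z-\xi-2\sigma)-\psi(z+\xi)-\psi(z-\xi)\ge2\sigma\Omega.$$

Thus, with $d_H$ the Hamming distance,

$$D(f_s)\ge D_0+\nu\beta\sigma\Omega\,d_H(s,\theta)/k .$$

Flipping $\theta_j$ affects two groups of total probability $2m/n$. In each, it changes two atoms of mass at least $\alpha/2$ by $2\sigma$. Bounding the KL-divergence of one sample by its $\chi^2$-divergence, the KL-divergence between the two laws of the whole sample is at most $32m\sigma^2/\alpha=1/50$. By Pinsker's inequality, the two laws differ by at most $1/10$ on every event.

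For uniform $\theta$, each coordinate of $\hat s$ is therefore wrong with probability at least $0.45$. It follows that

$$\Pr\big(d_H(\hat s,\theta)\ge k/10\big)\ge0.35/0.9>1/3,$$

and the same bound holds for some fixed $\theta$. On this event, $D(f_{\hat s})\ge D_0+\nu\beta\sigma\Omega/10$. Since $mt^2\ge C_0$, the middle term of (9) is at most half of this increase for large $C_0$. Finally, $\sigma\Omega\ge c\Phi_J(\rho)$ by (6). This proves claim 2.

Apply claims 1 and 2 to a minimizer of $\hat D_n(f_s)$. Since $1/3-0.05>1/4$, claim 3 holds for some $\theta$. Exchanging the two groups of a pair flips $\theta_j$ and preserves the class. The law of the maximum is thus the same for every $\theta$. ∎

*Proof of Theorem 3.* Take $\nu=1$, so that $k_0=1$. For large $K$, the sample size is large and $k\ge1$. Also $\Phi_J(\rho)\ge cK/\sqrt n$, so $E\ge c\Phi_J(\rho)$. The theorem follows from (8), Lemma 5 and $T_n\le\hat D_n$. ∎

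*Proof of Theorem 4.* The assumption gives $\Phi_J(\rho)/\rho\to\infty$ as $\rho\to0$, and hence the selected $t$ tends to zero. We choose blocks on disjoint sets of groups inductively, each with $\theta=(1,\dots,1)$.

Start with $\nu_1=1/4$. Given $\nu_l$, build block $l$ for a large sample size $n_l>n_{l-1}$ and $\rho=n_l^{-1/2}$. Then set $\nu_{l+1}=\min\{\nu_l/4,n_l^{-2}/2\}$. Give the leftover probability, which is at least $1/2$, to one group with acceptance rate $p$.

Let $\mathcal F$ consist of the classifiers that use $s=(1,\dots,1)$ in all blocks except at most one. Its complexity is at most the sum of those of the blocks. By (8), $\mathfrak R_n(\mathcal F)\le\sum_l\nu_l/\sqrt n\le1/\sqrt n$ for every $n$.

At stage $l$, the later blocks form a remainder of probability at most $n_l^{-2}$. The numbers $k_0$ and $\nu_l$, and a positive lower bound on the probabilities of the $k_0$ groups, are fixed before $n_l$ is chosen. For large $n_l$ we therefore have $k\ge1$, Lemma 5 applies, and

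$$E\ge\tfrac c2\nu_l\Phi_J(n_l^{-1/2})\ge a_{n_l}\Phi_J(n_l^{-1/2}).$$

Claim 3 of the lemma finishes the proof. ∎

### B.4 Proof of Theorem 1(b)

We show that for each $t\in[\rho,1]$ there is an example with

$$\mathbb E\Delta_n\ge c\min\{t,\rho\,\omega_I(t)/\sqrt t\}-C\rho. \tag{10}$$

Values of $t$ outside $[\rho,1]$ contribute at most $C\rho$ to $\Psi(\rho)$. So (10) proves the claim when $\Psi(\rho)/\rho$ exceeds a large constant. Otherwise Theorem 3 proves it, since $\Phi_J(\rho)\ge c\rho$.

The construction gives each classifier a tag on a few small groups. The tag makes the witnesses of other classifiers ineffective, so that they cannot correct an underestimate.

**Construction.** Choose $u_-<u_+$ in $I$ with $u_+-u_-\le t$ and $\phi'(u_+)-\phi'(u_-)\ge\omega_I(t)/2$. By (3),

$$\Omega:=\psi'(p/u_-)-\psi'(p/u_+)\in[c\,\omega_I(t),C].$$

Fix, independently of $t$, two points $\bar u_-<\bar u_+$ of $I$ at which $\phi$ is differentiable with different derivatives. The integer $k$ and the number $\gamma$, chosen below, will satisfy

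$$1\le k\le n\rho^2/t,\qquad0<\gamma\le\beta t. \tag{11}$$

For each $j\le k$ and $e=\pm1$, take a main group of probability $\beta/(2k)$ and a tag group of probability $\gamma/(2k)$. A balancing group has the remaining probability. Let $W$ be uniform on $[0,1]$ and independent of $V$.

For $s\in\{\pm1\}^k$, let $f_s=\mathbf 1[w\le q_s(v)]$. Here $q_s=p/u_{es_j}$ in main group $(j,e)$, and $q_s=p/\bar u_{es_j}$ in tag group $(j,e)$. Choose the rate of the balancing group so that $Pf_s=p$. This rate is independent of $s$ and within $\beta$ of $p$.

All $f_s$ have the same dependency $D_0$. By (4) with $d_0=t$, this is a $\rho$-instance. Write $r_s=r_{f_s}$ and $g_s=\phi'\circ r_s$, and let $\mathcal G=\{\pm g_s:s\in\{\pm1\}^k\}$.

**A ratio estimate.** For $\kappa\in(0,\frac12]$, let $\tilde r_s$ equal $r_s$, except that at label $1$ in tag group $(j,e)$ it is multiplied by $1-\kappa es_j$. Put

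$$A=\tfrac12\gamma p\kappa\big(\phi'(\bar u_+)-\phi'(\bar u_-)\big).$$

Differentiability at $\bar u_\pm$ gives

$$\mathbb E\phi\big(\tilde r_s(V,f_s(X))\big)=D_0+\frac\gamma2\sum_\pm\frac p{\bar u_\pm}\big[\phi(\bar u_\pm(1\mp\kappa))-\phi(\bar u_\pm)\big]=D_0-A+A\,o_\kappa, \tag{12}$$

where $o_\kappa\to0$ as $\kappa\to0$, independently of $n,t,k,\gamma$.

Define

$$h_{s,s'}(x)=pg_{s'}(v,1)+(1-p)g_{s'}(v,0)-(\tilde r_sg_{s'})(v,f_s(x)).$$

Its conditional mean vanishes outside the tag groups and equals $p\kappa es_j\phi'(\bar u_{es'_j})$ in tag group $(j,e)$. Hence

$$Ph_{s,s'}=\frac Ak\sum_js_js'_j,\qquad\big|L_{f_s,\tilde r_s}(g_{s'})-P_nh_{s,s'}\big|\le C\Big(|P_nf_s-p|+\frac1n\Big). \tag{13}$$

**Fluctuations.** Let $z_j(x)=\frac e2(\mathbf 1[w\le p/u_+]-p/u_+)$ in main group $(j,e)$, and let $z_j=0$ outside these two groups. We claim that each of

$$h_{s,s'}+\Omega\sum_js'_jz_j,\qquad\phi\big(\tilde r_s(v,f_s(x))\big),\qquad f_s$$

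is a bounded function independent of $(s,s')$, plus a bounded remainder with second moment at most $Ct$.

To see this, discard the tag groups and the strip $p/u_+<w\le p/u_-$ in the main groups. The discarded set has probability at most $t$. Elsewhere, $f_s$ is independent of $s$, and $\tilde r_s=r_s$ varies with $s$ by $O(t)$. Nothing varies in the balancing group. In main group $v=(j,e)$, with $q=q_{s'}(v)$ and $y\in\{0,1\}$, we have

$$pg_{s'}(v,1)+(1-p)g_{s'}(v,0)-(r_{s'}g_{s'})(v,y)=\psi(q)+\psi'(q)(y-q)-\phi(r_{s'}(v,y)).$$

Up to $O(t)$, the right side depends on $s'$ only through $\psi'(q)$, which is a constant minus $es'_j\Omega/2$. This proves the claim.

There are at most $3\cdot4^k$ remainders. By Fact 3 and (11), their largest empirical deviation has expectation at most

$$C\big(\sqrt{tk/n}+k/n+n^{-1/2}\big)\le C\rho.$$

The three fixed functions contribute at most $C/\sqrt n$. Put $Z_j=P_nz_j$, which has mean zero. Use $\tilde r_s$ in the definition of $T_n$, and apply (12) and (13). Simultaneously for all $s$,

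$$T_n(f_s)\le D_0-A+A\,o_\kappa+\sum_j\Big|\frac Aks_j-\Omega Z_j\Big|+\zeta',\qquad\mathbb E|\zeta'|\le C\rho .$$

Choose $s_j=\operatorname{sign}Z_j$, breaking ties arbitrarily. Since $|b-a|\le b-a+a^2/(2b)$ for $b>0$,

$$\Delta_n\ge\Omega\sum_j|Z_j|-\frac{k\Omega^2}{2A}\sum_jZ_j^2-A\,o_\kappa-\zeta' .$$

We have $\mathbb EZ_j^2\asymp1/(nk)$. Since $k\le n$, we also have $\mathbb EZ_j^4\le C/(nk)^2$. Hölder's inequality then gives $\mathbb E|Z_j|\ge c/\sqrt{nk}$. With $M=\Omega\sqrt{k/n}$, we obtain

$$\mathbb E\Delta_n\ge c_1M-C_1M^2/A-A\,o_\kappa-C\rho ,$$

where the constants do not depend on $\kappa$ or $\gamma$.

**Parameters.** Fix $\kappa$ with $|o_\kappa|\le c_1^2/(16C_1)$. Choose $\gamma$ so that $A=4C_1M/c_1$. Then $\gamma=C_2M$ for a constant $C_2$, and $\mathbb E\Delta_n\ge c_1M/2-C\rho$. Finally, take

$$k=\big\lfloor c_2n\min\{t^2/\Omega^2,\ \rho^2/t\}\big\rfloor,\qquad c_2=\min\{1,(\beta/C_2)^2\}.$$

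Since $t\in[\rho,1]$ and $\Omega\le C$, the minimum in the definition of $k$ is at least $c\rho^2$. Hence $k\ge1$ for large $K$, and (11) holds. Moreover, $M\ge c\min\{t,\rho\,\omega_I(t)/\sqrt t\}$, which proves (10). ∎
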